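# A Short Proof of the Primal Characterizations of Stable Error Bounds for Semi-infinite Convex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao used directional derivatives to characterize the semi-infinite convex systems in a Banach space whose local or global error bounds are stable under small perturbations. We give a short, self-contained proof of both characterizations, with no subdifferentials and no formula for the error bound modulus. The local theorem follows from two elementary distance estimates and holds in every normed space. The global theorem takes a single application of Ekeland's principle, and an example shows that completeness cannot be avoided there. The proof also shows that global stability is decided by two numbers, a slope at one boundary point and a slope at infinity, and that the conditions on active indices in the global theorem can be dropped.

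**Keywords.** Error bound · Stability · Semi-infinite convex system · Directional derivative · Hoffman constant

## 1 Introduction

We consider a system of inequalities

$$f_t(x)\le 0\qquad(t\in T)\tag{1.1}$$

in a real Banach space $\mathbb X$. Here $T$ is a compact Hausdorff space, each $f_t$ is convex, and $(t,x)\mapsto f_t(x)$ is real-valued and continuous. An error bound estimates the distance to the solution set by a multiple of the largest constraint violation. The question is when one constant serves for all small perturbations of (1.1).

The first error bound was Hoffman's [5], for finite linear systems. Robinson [10] obtained one for convex systems with a Slater point and a bounded solution set. Deng [2] obtained one under a Slater condition on the recession functions.

Stability was studied in 1994 by Luo and Tseng [8] for linear systems, and in 1998 by Deng [3] for convex ones. The well-conditioned systems in those papers are of the two kinds just mentioned. In 2002, Azé and Corvellec [1] analysed the sensitivity of Hoffman constants. Subdifferential criteria for stability were given in 2010 by Ngai, Kruger and Théra [7, 9], and were refined in 2018 by Kruger, López and Théra [6]. Wei, Théra and Yao gave criteria in terms of directional derivatives, first in Euclidean spaces [11] and then in Banach spaces [12]. The main results of [12] are Theorems 3.1 and 3.2 below.

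The proof in [12] imports subdifferential formulas for the error bound moduli from [7] and converts them to primal form by weak\* separation. It applies Ekeland's principle twice to construct bad perturbations. A further argument transfers slope estimates from the boundary of the solution set to its exterior. The later paper [13], which also covers extended-valued functions, proves the modulus formulas by a third Ekeland argument and keeps the rest of this scheme.

We estimate distances directly instead. One short computation (Proposition 3.2) produces every bad perturbation needed in either theorem. The perturbation itself, a tilt by a norming functional, is the one used in [6, Theorem 2.2] and [12]. Our observation is that a lower bound for the tilted function already bounds the distance to its solution set, so no variational principle is needed.

For sufficiency we use Robinson's inequality. In the global case we first show that the hypothesis of [12] forces a nonzero slope at infinity (Proposition 3.3). Apart from the trivial case of a sharp minimum, this leaves the two classical situations of [2, 3, 8, 10].

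Section 2 fixes notation. Section 3 states and proves the two theorems, and Section 4 specializes the result to linear systems. Section 5 discusses completeness.

## 2 Preliminaries

We assume $\mathbb X\ne\{0\}$ and use the convention $\inf\emptyset=+\infty$. We write $\mathbf d(x,D)$ for the distance from $x$ to $D$, and $\operatorname{Lip}$ for the Lipschitz constant on $\mathbb X$.

Let $g:\mathbb X\to\mathbb R$ be continuous and convex, and put $S_g:=\{x:g(x)\le0\}$. The global and local error bound moduli of $g$ are

$$\operatorname{Er}g:=\inf_{g(x)>0}\frac{g(x)}{\mathbf d(x,S_g)},\qquad \operatorname{Er}g(\bar x):=\liminf_{x\to\bar x,\ g(x)>0}\frac{g(x)}{\mathbf d(x,S_g)}.$$

As $s\downarrow0$, the quotient $(g(x+sh)-g(x))/s$ decreases to the directional derivative $d^+g(x,h)$. Hence

$$\gamma_g(x):=\inf_{\|h\|=1}d^+g(x,h)=\inf_{y\ne x}\frac{g(y)-g(x)}{\|y-x\|}.\tag{2.1}$$

This number is finite, since $g$ is locally Lipschitz. We also use the slope at infinity,

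$$\gamma_g(\infty):=\liminf_{\|y\|\to\infty}\frac{g(y)}{\|y\|}.$$

It may equal $+\infty$, and it does not depend on the choice of origin. By (2.1),

$$\gamma_g(x)\le\gamma_g(\infty)\qquad(x\in\mathbb X).\tag{2.2}$$

A *convex system* is a continuous function $F:T\times\mathbb X\to\mathbb R$ such that every $f_t:=F(t,\cdot)$ is convex. We put

$$f(x):=\max_{t\in T}f_t(x),\qquad T_f(x):=\{t\in T:f_t(x)=f(x)\}.$$

The function $f$ is convex, and it is continuous because $T$ is compact. The moduli $\operatorname{Er}F$ and $\operatorname{Er}F(\bar x)$ are by definition those of $f$. For a second convex system $G$ we use $g_t$, $g$ and $T_g$ in the same way.

We need the classical formula of Danskin and Valadier,

$$d^+f(x,h)=\max_{t\in T_f(x)}d^+f_t(x,h),\tag{2.3}$$

and recall its proof. The inequality "$\ge$" is clear. Let $\ell:=d^+f(x,h)$. Since $f_t$ is convex and $f_t(x)\le f(x)$, the quotient $q_t(s):=(f_t(x+sh)-f(x))/s$ is nondecreasing in $s>0$. The nonempty compact sets $\{t:q_t(s)\ge\ell\}$ are therefore nested, and so they have a common point $t$. Letting $s\downarrow0$ in $f_t(x+sh)\ge f(x)+s\ell$ gives first $t\in T_f(x)$ and then $d^+f_t(x,h)\ge\ell$.

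Besides the Hahn–Banach theorem, we quote only the following result.

**Ekeland's principle** ([4]; see also [14, Theorem 1.4.1]). *Let $\psi:\mathbb X\to[0,\infty)$ be continuous, $w\in\mathbb X$ and $\lambda>0$. Then there is $z\in\mathbb X$ with*

$$\psi(z)+\lambda\|z-w\|\le\psi(w)\quad\text{and}\quad\psi(x)\ge\psi(z)-\lambda\|x-z\|\ \text{ for all }x\in\mathbb X.$$

## 3 Stability of Error Bounds for Semi-infinite Convex Systems

Fix a convex system $F$, and let $S:=S_f$ be its solution set. By continuity, $f=0$ on $\operatorname{bdry}S$. By (2.3), the minimax value used in [12] is

$$\inf_{\|h\|=1}\ \sup_{t\in T_f(x)}d^+f_t(x,h)=\gamma_f(x).$$

We call a convex system $G$ *compatible with $F$ at $x$* when

$$T_g(x)\subseteq T_f(x)\ \text{ if }\gamma_f(x)<0,\qquad T_f(x)\subseteq T_g(x)\ \text{ if }\gamma_f(x)>0.$$

For $a\in\mathbb X$ and $u^*\in\mathbb X^*$, the *tilted system* is

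$$F_{a,u^*}(t,x):=f_t(x)+\langle u^*,x-a\rangle .$$

Its maximum function is $f+\langle u^*,\cdot-a\rangle$. It has the same active indices as $F$, so it is compatible with $F$ at every point.

The first theorem concerns local error bounds.

**Theorem 3.1** ([12, Theorem 3.1]). *For $\bar x\in\operatorname{bdry}S$, conditions (i)–(iii) are equivalent.*

(i) *$\gamma_f(\bar x)\ne0$.*

(ii) *For some $c,\varepsilon>0$, we have $\operatorname{Er}G(\bar x)\ge c$ for every convex system $G$ that is compatible with $F$ at $\bar x$ and satisfies $g(\bar x)=0$ and*

$$\limsup_{x\to\bar x}\frac{|(f_t-g_t)(x)-(f_t-g_t)(\bar x)|}{\|x-\bar x\|}\le\varepsilon\qquad\big(t\in T_f(\bar x)\cap T_g(\bar x)\big).\tag{3.1}$$

(iii) *For some $c,\varepsilon>0$, we have $\operatorname{Er}F_{\bar x,u^*}(\bar x)\ge c$ whenever $\|u^*\|\le\varepsilon$.*

The second concerns global error bounds.

**Theorem 3.2** ([12, Theorem 3.2]). *Conditions (i)–(iii) are equivalent.*

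(i) *There is $\tau>0$ such that*

$$|\gamma_f(a)|\ge\tau\qquad(a\in\operatorname{bdry}S),\tag{3.2}$$

*and such that every sequence $(z_k,x_k)$ in $\operatorname{int}S\times\operatorname{bdry}S$ satisfies*

$$\frac{f(z_k)-f(x_k)}{\|z_k-x_k\|}\to0\quad\Longrightarrow\quad\liminf_{k\to\infty}|\gamma_f(z_k)|\ge\tau.\tag{3.3}$$

(ii) *For some $c,\varepsilon>0$, we have $\operatorname{Er}G\ge c$ for every convex system $G$ that is compatible with $F$ at every point and satisfies, for some $a\in\operatorname{bdry}S$,*

$$g_t(a)=f_t(a)\quad(t\in T),\qquad\sup_{t\in T}\operatorname{Lip}(f_t-g_t)<\varepsilon.\tag{3.4}$$

(iii) *For some $c,\varepsilon>0$, we have $\operatorname{Er}F_{a,u^*}\ge c$ whenever $a\in\operatorname{bdry}S$ and $\|u^*\|\le\varepsilon$.*

### 3.1 Estimates for a Single Convex Function

We begin with a lower and an upper estimate for the quotient $g(x)/\mathbf d(x,S_g)$. The lower one is due to Robinson [10].

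**Proposition 3.1.** *If $g$ is continuous and convex and $g(y)<0<g(x)$, then*

$$\frac{g(x)}{\mathbf d(x,S_g)}\ge\frac{-g(y)}{\min\{\|x-y\|,\ \operatorname{diam}S_g\}}.$$

**Proof.** By convexity, the point

$$p:=\frac{g(x)\,y-g(y)\,x}{g(x)-g(y)}$$

of the segment $[y,x]$ lies in $S_g$. Hence

$$\frac{g(x)}{\mathbf d(x,S_g)}\ge\frac{g(x)}{\|x-p\|}=\frac{-g(y)}{\|p-y\|},$$

and $\|p-y\|$ exceeds neither $\|x-y\|$ nor $\operatorname{diam}S_g$. ∎

**Proposition 3.2.** *Let $a\in\operatorname{bdry}S$, $z\ne a$ and $\delta>0$ satisfy*

$$|f(z)|\le\delta\|z-a\|\quad\text{and}\quad\max\{\gamma_f(a),\gamma_f(z)\}\ge-\delta.$$

*Let $v^*$ be any norm-one functional with $\langle v^*,z-a\rangle=\|z-a\|$ (one exists by the Hahn–Banach theorem). Then $g:=f+3\delta\langle v^*,\cdot-a\rangle$ satisfies*

$$0<g(z)\le8\delta\,\mathbf d(z,S_g).$$

**Proof.** Put $r:=\|z-a\|$ and let $y\in\mathbb X$. By (2.1), either $f(y)\ge-\delta\|y-a\|$ or $f(y)\ge f(z)-\delta\|y-z\|$. In both cases $f(y)\ge-\delta r-\delta\|y-z\|$. Since $\langle v^*,y-a\rangle\ge r-\|y-z\|$, we get

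$$g(y)\ge2\delta r-4\delta\|y-z\|.$$

Thus $g(z)>0$ and $\mathbf d(z,S_g)\ge r/2$, whereas $g(z)=f(z)+3\delta r\le4\delta r$. ∎

These two estimates suffice for Theorem 3.1 and for the necessity of (i) in Theorem 3.2. The next two propositions give its sufficiency.

**Proposition 3.3.** *If $\operatorname{bdry}S\ne\emptyset$ and condition (i) of Theorem 3.2 holds, then $\gamma_f(\infty)\ne0$.*

**Proof.** Translate so that $0\in\operatorname{bdry}S$, and suppose that $\gamma_f(\infty)=0$. By (2.2) and (3.2) we have $\gamma_f(0)<0$, so $f$ takes a negative value. If $S$ were bounded, Proposition 3.1 would give $\kappa>0$ with $f\ge\kappa\,\mathbf d(\cdot,S)$ outside $S$, and then $\gamma_f(\infty)\ge\kappa$. So $S$ is unbounded.

Fix $\delta>0$ and put $\psi:=\max\{f+\delta\|\cdot\|,\,0\}$. Since $\gamma_f(\infty)=0$, there is $R>0$ such that $\psi(x)>0$ for $\|x\|\ge R$. Choose $w\in S$ with $\|w\|\ge2R$. Ekeland's principle with $\lambda=2\delta$ gives a point $z$ with

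$$\psi(z)+2\delta\|z-w\|\le\psi(w)\le\delta\|w\|.$$

In particular $\|z-w\|\le\|w\|/2$, so $\|z\|\ge R$ and $\psi(z)>0$. The same inequality gives $\psi(z)\le\delta(\|w\|-\|z-w\|)\le\delta\|z\|$. Therefore

$$-\delta\|z\|<f(z)\le0.\tag{3.5}$$

Near $z$ we have $\psi=f+\delta\|\cdot\|$. The second conclusion of Ekeland's principle thus gives $f(x)\ge f(z)-3\delta\|x-z\|$ for $x$ near $z$. Together with (2.2), this yields

$$-3\delta\le\gamma_f(z)\le0.\tag{3.6}$$

Taking $\delta=1/k$, we obtain points $z_k\in S\setminus\{0\}$ with $f(z_k)/\|z_k\|\to0$ and $\gamma_f(z_k)\to0$. By (3.2), $z_k\in\operatorname{int}S$ for large $k$. The pairs $(z_k,0)$ then violate (3.3). ∎

**Proposition 3.4.** *Suppose that $\gamma_f(\infty)\ne0$ and that $\gamma_f(\bar x)\ne0$ for some $\bar x\in\operatorname{bdry}S$. Then there are $c,\varepsilon>0$ such that $\operatorname{Er}g\ge c$ for every continuous convex $g$ satisfying*

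$$|g-f|\le\varepsilon\|\cdot-a\|\ \text{ on }\mathbb X\quad\text{for some }a\in\operatorname{bdry}S.\tag{3.7}$$

**Proof.** There are three cases. In each, the constants depend on neither $g$ nor $a$.

*Case 1: $\gamma_f(\bar x)>0$.* Take $c=\varepsilon=\gamma_f(\bar x)/2$. By (2.1), $f\ge2c\|\cdot-\bar x\|$, so $S=\{\bar x\}$ and $a=\bar x$. Then (3.7) gives $g(a)=0$ and $g\ge c\|\cdot-a\|\ge c\,\mathbf d(\cdot,S_g)$.

*Case 2: $\gamma_f(\infty)<0$.* Take $c=\varepsilon=-\gamma_f(\infty)/3$. By (3.7), $\gamma_g(\infty)\le-2c$. So for each $x$ there is $y$ with $g(y)<-c\|y-x\|$, and Proposition 3.1 gives $\operatorname{Er}g\ge c$.

*Case 3: $\gamma_f(\bar x)<0<\gamma_f(\infty)$.* Choose $y$ with $m:=-f(y)>0$, and choose $\sigma,R>0$ such that $f(x)\ge\sigma\|x\|$ for $\|x\|\ge R$. All points of $S$, including $a$ and $y$, have norm less than $R$. Take $c=m/(4R)$ and $\varepsilon=\min\{c,\sigma/3\}$. By (3.7),

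$$g(y)\le-m+2R\varepsilon\le-m/2,\qquad g(x)\ge(\sigma-2\varepsilon)\|x\|>0\quad(\|x\|\ge R).$$

Thus $\operatorname{diam}S_g\le2R$, and Proposition 3.1 gives $\operatorname{Er}g\ge c$. ∎

### 3.2 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** (i)⇒(ii). Take $c,\varepsilon>0$ with $c+\varepsilon<|\gamma_f(\bar x)|$, and let $G$ be as in (ii). By (3.1),

$$|d^+g_t(\bar x,h)-d^+f_t(\bar x,h)|\le\varepsilon\qquad\big(\|h\|=1,\ t\in T_f(\bar x)\cap T_g(\bar x)\big).$$

If $\gamma_f(\bar x)>0$, then $T_f(\bar x)\subseteq T_g(\bar x)$, and (2.3) gives $\gamma_g(\bar x)\ge\gamma_f(\bar x)-\varepsilon>c$. Since $g(\bar x)=0$, (2.1) yields $g\ge c\|\cdot-\bar x\|\ge c\,\mathbf d(\cdot,S_g)$.

If $\gamma_f(\bar x)<0$, then $T_g(\bar x)\subseteq T_f(\bar x)$, and (2.3) gives $\gamma_g(\bar x)\le\gamma_f(\bar x)+\varepsilon<-c$. By (2.1), some $y$ satisfies $g(y)<-c\|y-x\|$ for $x=\bar x$, and hence for all $x$ near $\bar x$. Proposition 3.1 gives $\operatorname{Er}g(\bar x)\ge c$.

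(ii)⇒(iii). For $\|u^*\|\le\varepsilon$, the system $F_{\bar x,u^*}$ meets the requirements of (ii).

(iii)⇒(i). Suppose that $\gamma_f(\bar x)=0$, and fix $\delta>0$ with $3\delta\le\varepsilon$ and $8\delta<c$. By (2.1), $f\ge0$, and some $z_0\ne\bar x$ has $f(z_0)\le\delta\|z_0-\bar x\|$. By convexity, $0\le f(z)\le\delta\|z-\bar x\|$ for all $z$ in the segment $(\bar x,z_0]$. Proposition 3.2 applies to all these $z$, with $a=\bar x$ and the same $v^*$. Letting $z\to\bar x$ gives $\operatorname{Er}F_{\bar x,3\delta v^*}(\bar x)\le8\delta<c$, a contradiction. ∎

**Proof of Theorem 3.2.** If $\operatorname{bdry}S=\emptyset$, all three conditions hold vacuously. Assume that $\operatorname{bdry}S\ne\emptyset$.

(i)⇒(ii). By (3.2) and Proposition 3.3, we may take $c,\varepsilon$ from Proposition 3.4. Condition (3.4) gives $|g_t-f_t|\le\varepsilon\|\cdot-a\|$ for every $t$. Taking maxima over $t$ gives (3.7), so $\operatorname{Er}G\ge c$.

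(ii)⇒(iii). For $a\in\operatorname{bdry}S$ and $\|u^*\|\le\varepsilon/2$, the system $F_{a,u^*}$ meets the requirements of (ii).

(iii)⇒(i). Fix $\tau>0$ with $3\tau\le\varepsilon$ and $8\tau<c$. By (iii), the conclusion of Proposition 3.2 cannot hold with $\delta=\tau$. So for all $a\in\operatorname{bdry}S$ and $z\ne a$,

$$|f(z)|\le\tau\|z-a\|\quad\Longrightarrow\quad\gamma_f(a)<-\tau\ \text{ and }\ \gamma_f(z)<-\tau.\tag{3.8}$$

If some boundary point $a$ had $|\gamma_f(a)|<\tau$, then (2.1) would supply a $z$ satisfying the premise of (3.8), and we would get $\gamma_f(a)<-\tau$. This contradiction proves (3.2). For (3.3), apply (3.8) with $a=x_k$ and $z=z_k$ for large $k$. ∎

The cycle of implications passed through the hypothesis and the conclusion of Proposition 3.4, so both can be added to the list.

**Corollary 3.1.** *Fix any $\bar x\in\operatorname{bdry}S$. The conditions of Theorem 3.2 are also equivalent to each of the following.*

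(iv) *$\gamma_f(\bar x)\ne0$ and $\gamma_f(\infty)\ne0$.*

(v) *For some $c,\varepsilon>0$, every continuous convex $g$ satisfying (3.7) has $\operatorname{Er}g\ge c$.*

*In particular, Theorem 3.2 remains true when compatibility is deleted from (ii).*

## 4 Sensitivity of Hoffman Constants for Semi-infinite Linear Systems

Let $f_t(x)=\langle a^*(t),x\rangle-b(t)$, where $a^*:T\to\mathbb X^*$ and $b:T\to\mathbb R$ are continuous. In the normalization of [12], the Hoffman constant of this system is $\operatorname{Er}F$. For nonempty compact $J\subseteq T$, put

$$\theta(J):=\inf_{\|h\|=1}\max_{t\in J}\langle a^*(t),h\rangle .$$

The sufficient condition for stability in [12, Theorem 4.1] involves every such $J$. Two index sets are enough, and they give a necessary condition as well. For finite systems, compare [8].

**Corollary 4.1.** *Fix any $\bar x\in\operatorname{bdry}S$. The Hoffman constants of the tilted systems satisfy condition (iii) of Theorem 3.2 if and only if $\theta(T_f(\bar x))\ne0$ and $\theta(T)\ne0$.*

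**Proof.** By (2.3), $\gamma_f(\bar x)=\theta(T_f(\bar x))$. The function $f$ differs by at most $\max_T|b|$ from the positively homogeneous function $\max_{t\in T}\langle a^*(t),\cdot\rangle$. Hence $\gamma_f(\infty)=\theta(T)$, and Corollary 3.1 applies. ∎

**Example 4.1.** Consider the strip $\pm x_2\le1$ in the Euclidean plane. Here $\theta(T_f(\bar x))=-1$ at every boundary point, but $\theta(T)=0$. For $\delta>0$, the tilt $g(x)=|x_2|-1+\delta x_1$ at $(0,1)$ has $S_g\subseteq\{x_1\le1/\delta\}$ and $g(2/\delta,0)=1$. Hence $\operatorname{Er}g\le\delta$. So the index sets that are active on the boundary do not by themselves decide stability.

## 5 Concluding Remarks

Completeness of $\mathbb X$ was used only in Proposition 3.3. Theorem 3.1 and the implications (ii)⇒(iii)⇒(i) of Theorem 3.2 therefore hold in every normed space.

The remaining implication does need completeness. Let $Y$ be an incomplete normed space, and let $p$ be a unit vector of its completion with $p\notin Y$. On $Y\times\mathbb R$ with the sum norm, consider the single inequality

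$$f(y,s):=\|y-p\|-1\le0 .$$

The function $f$ is convex and $1$-Lipschitz. Testing (2.1) at points $(y_n,s)$ with $y_n\to p$ shows that $\gamma_f=-1$ at every point, so condition (i) of Theorem 3.2 holds. The origin lies in $\operatorname{bdry}S$, because the convex function $f$ vanishes there and takes negative values elsewhere.

For $\delta>0$, the tilt $g(y,s):=f(y,s)+\delta s$ has $S_g\subseteq\{s\le1/\delta\}$ and $g(0,2/\delta)=2$. Hence $\operatorname{Er}g\le2\delta$, and condition (iii) fails. Every proof of Theorem 3.2 must therefore use completeness at least once.
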